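# ON SHORT SUPERADDITIVE FORMULAS FOR THE MULTIPLE INTEGER KNAPSACK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the value function of an integer program with integer data, a fixed number $k$ of variables and any number $m$ of constraints. We assume that the constraint matrix has rank $k$ and that the linear relaxation has a bounded objective. This function determines the lifting function of a $k$-variable multiple knapsack inequality when all constraints are kept. We prove that, on the feasible integer right-hand sides, it is given by a straight-line formula that can be built in polynomial time. The formula uses only non-negative combinations, minima and one mixed integer rounding function of two arguments. Thus one polynomial list of cuts, with multipliers independent of the right-hand side, gives the optimal value for all these right-hand sides. In contrast, formulas whose rounding operations are superadditive functions of one non-negative combination of rows can need exponential depth, already for $k=m=2$. As an application, each facet of a $k$-variable restriction of a multiple knapsack set has a non-dominated superadditive lifting function that is evaluated with $O(L^2)$ operations, where $L$ bounds the bit length of the coefficients.

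**AMS Subject Classification:** 90C10

**Key Words:** value function, superadditive lifting, mixed integer rounding, knapsack sets

## 1. Introduction

A standard way to obtain strong inequalities for a multiple integer knapsack set is to find a facet $cy\le\alpha$ of a restriction to $k$ variables and then to lift it. If $D$ is the vector of capacities, the lifting function is $\alpha-v(D-z)$, where $v$ is the value function of the restriction. We consider value functions in the general form

$$v(b)=\max\{cy: y\in Y(b)\},\qquad Y(b)=\{y\in\mathbb Z^k: Ay\le b\},\tag{1}$$

with any sign constraints included among the $m$ rows of $A$. For fixed $k$, each single value $v(b)$ can be computed in polynomial time [16]. Our aim is a short formula for the whole function in which every operation preserves superadditivity, so that every step of the formula is also a cutting plane.

Agra and Constantino [1] described the convex hull for $k=2$ and lifted its facets with functions of one row, or of one aggregated row. They observed that these facets are not easily written as sequences of Chvátal-Gomory cuts, and they left open the study of the lifting function with all rows present. The classical formula for $v$ is due to Blair and Jeroslow [5]; see also Wolsey [18]. It is a *Gomory function*, obtained from the coordinates of $b$ by non-negative combinations, minima and rounding down. It can need exponentially many roundings, because the Chvátal rank can be exponential in the plane [7]. The parametric descriptions of Cook et al. [10] and of Eisenbrand and Rothvoss [12] also depend on the magnitude of the coefficients rather than on their bit length. Kannan [15], Eisenbrand and Shmonin [13] and, for fixed $m$, Barvinok and Woods [2] give polynomial descriptions of parametric integer programs, by partitions of the right-hand sides or by generating functions. These are not superadditive formulas and provide no cuts. Polynomial derivations by split cuts were found by Basu et al. [3] in the plane and recently by Bhardwaj and Narayanan [4] in every fixed dimension. These derivations are constructed for one given polyhedron.

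We prove that the theorem of Blair and Jeroslow holds with a formula of polynomial size, for every fixed $k$ and integer $b$, once rounding down is replaced by

$$R(x,x')=x+x'-\|x-x'\|,\tag{2}$$

where $\|\cdot\|$ is the distance to the nearest integer. This is a case of the mixed integer rounding of two inequalities of Nemhauser and Wolsey [17]. The formula depends only on $A$ and $c$. It is therefore a polynomial cutting plane algorithm that chooses all its multipliers before the right-hand side is known.

The proof removes lattice hyperplanes one at a time, as in Cook, Coullard and Turán [9], and takes their directions from the lists of [13, 15]. With Chvátal-Gomory cuts, such an argument lowers the bound on $cy$ by one unit. We make it close a constant fraction of the gap. The main tool is a procedure that reduces arbitrarily large multipliers to $0$ or $1$, with a loss that is independent of their size.

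Section 2 defines the formulas and recalls the results that we use. Section 3 gives the construction and the main result, Theorem 12. Section 4 applies it to lifting, and Section 5 shows that rounding one row at a time is exponentially weaker.

## 2. Superadditive Formulas and Flat Directions

Throughout, $A\in\mathbb Z^{m\times k}$ has rank $k$, and $c\in\mathbb Z^k$ is a non-negative combination of its rows. All entries of $A$ and $c$ have at most $L\ge2$ bits. Constants in $O(\cdot)$ depend only on $k$, except in exponents, where they are absolute.

**Definition 1.** A *formula for $A$* is a sequence of functions $\mathbb R^m\to\mathbb R$, called *lines*. Each line has a *normal* in $\mathbb Q^k$. The first $m$ lines are the coordinates $b_i$, and their normals are the rows of $A$. Every other line is obtained from earlier lines $g,g'$, with normals $d,d'$, in one of three ways:

(i) $\lambda g+\lambda'g'$ with rational $\lambda,\lambda'\ge0$; its normal is $\lambda d+\lambda'd'$;

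(ii) $\min\{g,g'\}$, allowed if $d=d'$; its normal is $d$;

(iii) $R(g,g')$, allowed if $d-d'\in\mathbb Z^k$; its normal is $d+d'$.

A line may be used many times. We identify a formula with its last line.

**Lemma 2.** *Every line $g$ is non-decreasing and superadditive, and $g(0)=0$. If $d$ is its normal, then $g(Ay)=dy$ for all $y\in\mathbb Z^k$. Hence $dy\le g(b)$ is valid for $Y(b)$, for every $b$.*

*Proof.* We have $R(x,x')=\max_{t\in\mathbb Z}\min\{2x-t,\,2x'+t\}$. So $R$ is non-decreasing, and adding two maximizers shows that it is superadditive. These properties are preserved by composition, non-negative combinations and minima. Moreover, $R(x,x')=x+x'$ if $x-x'\in\mathbb Z$, which gives $g(Ay)=dy$ by induction. The last claim follows by monotonicity. □

**Example 3.** For an integer $N\ge2$, consider the points $y\in\mathbb N_0^2$ with

$$y_1+y_2\le N,\qquad y_1+(2N-1)y_2\le 2N-1.$$

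They are $(0,0),\dots,(N,0)$ and $(0,1)$, so $y_1+Ny_2\le N$ defines a facet. It is valid for neither constraint alone. The line

$$(N-1)\,R\Big(\frac{b_1}{2N-2},\frac{b_2}{2N-2}\Big)$$

has normal $(1,N)$ and takes the value $N$ at $b=(N,2N-1)$. So one rounding gives this facet.

We say that a line $g$ with normal $d$ *derives $dy\le\beta$ at $b$* if $g(b)\le\beta$. An inequality between affine functions of $y$ is read in this form by moving terms, without rescaling. Two facts will be used repeatedly. A line that derives an inequality also derives it with any larger right-hand side. A non-negative combination of derived inequalities is derived by the same combination of their lines. In neither case does the line depend on the constant terms of the inequalities.

An affine function is *integral* if its coefficients and its constant term are integers.

**Lemma 4.** *Let $u$ and $X$ be affine functions, with $u$ integral. If $g$ derives $1+2u\le X$ and $g'$ derives $0\le X$ at $b$, then $R(g/2,g'/2)$ derives $1+u\le X$ at $b$.*

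*Proof.* Write $u=py-j$ and $X=\xi-dy$. The normals of $g/2$ and $g'/2$ are $p+d/2$ and $d/2$. So the rounding is allowed and has normal $p+d$. Since $g(b)\le\xi+2j-1$ and $g'(b)\le\xi$, its value at $b$ is at most

$$R\Big(\frac\xi2+j-\frac12,\ \frac\xi2\Big)=\xi+j-1.\qquad\square$$

We need two known results. The *width* of a polyhedron $K$ along $p$ is $\sup_K py-\inf_K py$. The first result combines Khinchin's flatness theorem for rational polyhedra with the list of width directions of Eisenbrand and Shmonin (Section 2 and Lemma 3.2 in the arXiv version of [13]).

**Theorem 5.** *For each fixed $k$ there is an integer $\omega\ge1$ with the following property. Let $B$ be an integer matrix with $m$ rows, $k'\le k$ columns, rank $k'\ge 1$ and $L$-bit entries. One can compute in polynomial time a set of $O((mL)^{3k})$ primitive integer vectors, with entries of $O(L)$ bits, such that every non-empty rational polyhedron $\{y:By\le b\}$ without integer points has width at most $\omega$ along one of them.*

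The bound on the entries holds because these vectors are vertices of integer hulls of polyhedra built from two square submatrices of $B$. The second result is the proximity theorem of [10].

**Theorem 6.** *Let $\delta$ bound the absolute values of the subdeterminants of $A$. If $Y(b)\ne\emptyset$, then $\max\{cy:Ay\le b,\ y\in\mathbb R^k\}\le v(b)+k\delta\sum_j|c_j|$.*

## 3. The Multiple $k$-Integer Problem

In this section we construct the formula. Its basic task is to improve a known bound $cy\le\gamma$. For a rational $\Delta>0$, put

$$S(y)=\frac{\gamma-cy}{\Delta}.$$

We call $(b,\gamma)\in\mathbb Z^m\times\mathbb Q$ *admissible* if $S(y)>2$ for all $y\in Y(b)$. For admissible pairs we will pass from $0\le S$ to $1\le C_0S$, where $C_0$ depends only on $k$.

The construction is recursive. At level $r$, with $0\le r\le k$, we have vectors $t_1,\dots,t_r$ that are part of a basis of $\mathbb Z^k$. We write

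$$\tau_i=t_iy-h_i\quad(h_i\in\mathbb Z),\qquad \tau=(\tau_1,\dots,\tau_r),\qquad T=\tau_1+\dots+\tau_r.$$

We also have an integer $E\ge1$ and lines for the inequalities

$$0\le S,\qquad \tau_i\le ES\quad(i=1,\dots,r).\tag{3}$$

To *pad* an inequality is to increase the coefficient of $S$ on its right side, by adding a multiple of $0\le S$.

In the algorithms, a "line for" an inequality is a line that has its normal and is intended to derive it. The algorithms use $\Delta$, $E$ and the normals. They never use $b$, $\gamma$, the $h_i$ or any other constant term. These appear only in the proofs.

The first algorithm reduces large multipliers. Repeated halving is familiar from mod-2 cuts [14]. What matters here is that the coefficient of $S$ does not grow during the loop.

**Algorithm H**

*Input:* lines for (3) and for $1+\mu\tau\le E'S$, where $\mu\in\mathbb Q^r$ and $E'\ge0$.

Step 0. Set $w\leftarrow\lceil\mu\rceil$ and $W\leftarrow E'+rE$. Add $w_i-\mu_i$ times $\tau_i\le ES$ for each $i$, and pad, to obtain $1+w\tau\le WS$.

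Step 1. While $w\notin\{0,1\}^r$ do:

(a) Write $w=2w'+e$ with $w'\in\mathbb Z^r$ and $e\in\{0,1\}^r$. Put $X=WS-e\tau$.

(b) Obtain $0\le X$ as a combination of (3).

(c) Apply Lemma 4 with $u=w'\tau$, and set $w\leftarrow w'+e$.

Step 2. Add $\tau_i\le ES$ for each $i$ with $w_i=0$, and pad, to obtain $1+T\le(E'+2rE)S$.

**Example 7.** Let $\tau_1\le S$, $\tau_2\le S$ and $1+5\tau_1+2\tau_2\le2S$. With $W=2$, the loop takes $w$ through $(5,2)$, $(3,1)$, $(2,1)$, $(1,1)$ and ends with $1+\tau_1+\tau_2\le2S$.

**Lemma 8.** *If the input lines of Algorithm H derive their inequalities at $b$, then its output derives $1+T\le(E'+2rE)S$ at $b$. The algorithm creates $O(\log(2+\sum_i|\mu_i|))$ lines.*

*Proof.* The multipliers in Step 0 lie in $[0,1)$, so that step derives $1+w\tau\le WS$. This inequality is an invariant of the loop. Indeed, it reads $1+2w'\tau\le X$, and

$$X=\sum_ie_i(ES-\tau_i)+\Big(W-E\sum_ie_i\Big)S$$

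shows that $0\le X$ is a non-negative combination of (3). Lemma 4 gives $1+w'\tau\le X$, which is $1+(w'+e)\tau\le WS$.

Each iteration replaces $w$ by $\lceil w/2\rceil$. If initially $|w_i|<2^\ell$ for all $i$, the loop stops within $\ell$ iterations. Step 2 adds at most $rE$ to the coefficient of $S$. □

The second algorithm needs three lists, all independent of $b$. Consider the equation

$$\pi A+\sum_{i=1}^r\lambda_it_i-\nu\frac c\Delta=p,\qquad \pi\ge0,\quad\lambda\in\mathbb Q^r,\quad\nu\ge0.\tag{4}$$

- The list $\mathcal B(p)$ consists of the solutions $(\pi,\lambda,\nu)$ whose support indexes linearly independent vectors.
- The list $\mathcal C$ consists of the solutions for $p=0$ whose support indexes a minimal dependent set, one for each support. We scale them so that either $\nu=1$, or $\nu=0$ and $(\pi,\lambda)$ is integer.
- For $r<k$, complete $t_1,\dots,t_r$ to a basis $t_1,\dots,t_k$ of $\mathbb Z^k$. In the coordinates $t_{r+1}y,\dots,t_ky$, the polyhedron
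$$K=\{y\in\mathbb R^k:Ay\le b,\ \tau=0,\ S\le2\}$$
has an integer constraint matrix of full column rank that depends only on $A$, $c$ and the basis. The list $\mathcal P$ consists of the directions that Theorem 5 gives for this matrix, written as integer combinations of $t_{r+1},\dots,t_k$. For $r=k$ we put $\mathcal P=\emptyset$.

For each $p\in\mathcal P$, the vectors $t_1,\dots,t_r,p$ are part of a basis of $\mathbb Z^k$. Define

$$q=\omega+2,\qquad C_k=2k+1,\qquad C_r=(\omega+k)\,C_{r+1}^{\,q}+\omega+2k\quad(0\le r<k).$$

**Algorithm F$(t_1,\dots,t_r;E)$**

*Input:* lines for (3). *Output:* a line for $1+T\le C_rES$.

Step 0. Take the sum of the lines for $\tau_i\le ES$ as a first candidate (the zero line if $r=0$). This only ensures that a candidate exists.

Step 1. For each $(\pi,\lambda,\nu)\in\mathcal C$, add the line $\pi b$ and $1-\nu$ times the line for $0\le S$. This is a line for

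$$1-\lambda\tau\le S.\tag{5}$$

Apply Algorithm H to it, and take the output as a candidate.

Step 2. For each $p\in\mathcal P$, $(\pi,\lambda,\nu)\in\mathcal B(p)$ and $(\pi',\lambda',\nu')\in\mathcal B(-p)$ with $\nu,\nu'\le\omega$ do:

(a) To $\pi b$ and $\pi'b$ add, respectively, $\omega-\nu$ and $\omega-\nu'$ times the line for $0\le S$. These are lines for
$$py-\beta-\lambda\tau\le\omega S,\tag{6}$$
$$\beta'-py-\lambda'\tau\le\omega S,\tag{7}$$
where the constants $\beta,\beta'$ will be specified in the proof.

(b) For $j=0,\dots,q$, put
$$u_j=py-\lceil\beta\rceil-\lfloor\lambda\rfloor\tau+j(1+T),\qquad E_j=(\omega+k)\,C_{r+1}^{\,j}E.$$
To (6) add $\lambda_i-\lfloor\lambda_i\rfloor$ times $\tau_i\le ES$ for each $i$, and pad, to obtain $u_0\le E_0S$.

(c) For $j=0,\dots,q-1$, pad the inequalities $\tau_i\le ES$ to $\tau_i\le E_jS$, and call Algorithm F at level $r+1$ with $\tau_{r+1}=u_j$ and parameter $E_j$. Since $1+T+u_j=u_{j+1}$, the output is a line for $u_{j+1}\le E_{j+1}S$.

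(d) Add $u_q\le E_qS$ and (7). This is a line for
$$1+\mu\tau\le(E_q+\omega)S,\qquad\mu_i=q-\lfloor\lambda_i\rfloor-\lambda_i'.\tag{8}$$
Apply Algorithm H to it and to (3), and take the output as a candidate.

Step 3. Pad each candidate until the coefficient of $S$ is $C_rE$. Return the minimum of the candidates.

All these operations are allowed by Definition 1. Equation (4) shows that the lines for (5), (6) and (7) have the stated normals. The linear part of $u_j$ differs from $p$ by an integer combination of $t_1,\dots,t_r$, so the recursive calls are legitimate. Before the final padding, the coefficient of $S$ in a candidate is $rE$, $1+2rE$ or $E_q+\omega+2rE$. Each is at most $C_rE$. After padding, all candidates have the normal $\sum_it_i+C_rEc/\Delta$.

**Proposition 9.** *Let $(b,\gamma)$ be admissible and let $h_1,\dots,h_r$ be integers. If the input lines of Algorithm F derive (3) at $b$, then its output derives $1+T\le C_rES$ at $b$.*

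*Proof.* We use downward induction on $r$. The output is a minimum, so it suffices to find one candidate that derives the inequality. Let

$$K'=\{y\in\mathbb R^k:Ay\le b,\ \tau=0,\ S\le1\}.$$

*Case 1: $K'=\emptyset$.* By Farkas' lemma, applied with a certificate of minimal support, there is $(\pi,\lambda,\nu)\in\mathcal C$ such that

$$\pi(Ay-b)+\lambda\tau+\nu(S-1)$$

is a positive constant $\varepsilon$. If $\nu=0$, then $\varepsilon$ is an integer, because $\pi,\lambda,b$ and the $h_i$ are integer. Otherwise $\nu=1$. In both cases $\varepsilon+\nu\ge1$.

The line $\pi b$ derives $\pi(Ay-b)\le0$, which reads $\varepsilon+\nu-\lambda\tau\le\nu S$. So Step 1 derives (5), and Lemma 8 gives the required candidate.

*Case 2: there is a point $x\in K'$.* The polyhedron $K\supseteq K'$ is non-empty. It has no integer point, because $(b,\gamma)$ is admissible. If $r=k$, the equations $\tau=0$ define a single integer point. So this case cannot occur for $r=k$, which starts the induction.

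Let $r<k$. The integer points with $\tau=0$ correspond exactly to the integer values of $t_{r+1}y,\dots,t_ky$. By Theorem 5 there is $p\in\mathcal P$ such that

$$\beta=\max_Kpy,\qquad\beta'=\min_Kpy$$

satisfy $\beta-\beta'\le\omega$. By linear programming duality there are $(\pi,\lambda,\nu)\in\mathcal B(p)$ and $(\pi',\lambda',\nu')\in\mathcal B(-p)$ such that, identically in $y$,

$$py-\beta=\pi(Ay-b)+\lambda\tau+\nu(S-2),$$
$$\beta'-py=\pi'(Ay-b)+\lambda'\tau+\nu'(S-2).$$

Evaluate these identities at $x$. The left sides are at least $-\omega$. Since $S(x)\le1$, the right sides are at most $-\nu$ and $-\nu'$. Hence $\nu,\nu'\le\omega$, and this choice is one of those made in Step 2.

The line $\pi b$ derives $py-\beta-\lambda\tau\le\nu S-2\nu$. So Step 2(a) derives (6), and in the same way (7). Step 2(b) derives $u_0\le E_0S$, since $\lceil\beta\rceil\ge\beta$ and $\omega+rE\le E_0$.

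Each $u_j$ is integral. The induction hypothesis, applied $q$ times, shows that Step 2(c) derives $u_q\le E_qS$. Adding (7) gives

$$\big(q+\beta'-\lceil\beta\rceil\big)+\mu\tau\le(E_q+\omega)S.$$

The constant on the left is at least $q-\omega-1=1$. So (8) is derived, and Lemma 8 gives the required candidate. □

For $r=0$ and $E=1$, the output inequality is $1\le C_0S$, that is, $cy\le\gamma-\Delta/C_0$. We iterate this improvement on a fixed schedule.

**Algorithm V**

Step 0. Let $g$ be the minimum of the lines $\pi b$ over the basic solutions of $\pi A=c$, $\pi\ge0$. Let $\Gamma_0\ge1$ be the least power of $2$ that is at least $k\cdot k!\,2^{kL}\sum_j|c_j|$.

Step 1. For $\Gamma=\Gamma_0,\Gamma_0/2,\dots,1$, set $\Delta\leftarrow\Gamma/8$ and repeat $4C_0$ times:

(a) Call Algorithm F with $r=0$ and $E=1$, using $g/\Delta$ as the line for $0\le S$.

(b) Replace $g$ by $\Delta/C_0$ times the output.

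Step 2. Return $G=R(g,0)$.

**Proposition 10.** *$G(b)=v(b)$ for every $b\in\mathbb Z^m$ with $Y(b)\ne\emptyset$.*

*Proof.* The line $g$ always has normal $c$, so $g(b)\ge v(b)$ by Lemma 2. After Step 0, $g(b)$ is the value of the linear relaxation. Theorem 6 gives $g(b)\le v(b)+\Gamma_0$.

Suppose that $g(b)\le v(b)+\Gamma$ when the iteration for $\Gamma$ starts. Put

$$\gamma_i=v(b)+\Gamma-i\Delta/C_0\qquad(0\le i\le4C_0).$$

Then $\gamma_i\ge v(b)+4\Delta$, so $(b,\gamma_i)$ is admissible. By Proposition 9, one repetition takes the bound $g(b)\le\gamma_i$ to $g(b)\le\gamma_{i+1}$. The iteration therefore ends with $g(b)\le v(b)+\Gamma/2$.

After Step 1 we have $v(b)\le g(b)\le v(b)+1/2$. Since $v(b)$ is an integer, $R(g(b),0)=g(b)-\|g(b)\|=v(b)$. □

Given $b$, replace every minimum in $G$ by an argument that attains it at $b$, and delete the lines that are no longer used. Call the resulting formula $G_b$. It has normal $c$ and satisfies $G_b(b)=G(b)$. By monotonicity, $G_b\ge G$ everywhere.

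**Proposition 11.** *For fixed $k$, Algorithm V runs in polynomial time. The formula $G$ has at most $f(k)(mL)^{O(k^2)}$ lines, for some function $f$, and its multipliers have $O(L)$ bits. Every $G_b$ has $O(L^2)$ lines.*

*Proof.* The numbers $\Delta$ have $O(L)$ bits, and all values of $E$ are bounded in terms of $k$. Suppose that $t_1,\dots,t_r$ have $O(L)$ bits. A bounded number of extended gcd computations completes them to a basis with entries of $O(L)$ bits. By Theorem 5 and Cramer's rule, the members of $\mathcal P$, $\mathcal B(\pm p)$ and $\mathcal C$ can be taken with $O(L)$ bits. The same then holds for $\mu$ and for the linear parts of the $u_j$. As there are only $k+1$ levels, all multipliers have $O(L)$ bits. In particular, each run of Algorithm H creates $O(L)$ lines.

The members of $\mathcal B(\pm p)$ and $\mathcal C$ have at most $k+1$ non-zero entries and are found by enumerating supports. So each call of Algorithm F has $(mL)^{O(k)}$ candidates, up to a factor depending on $k$. Each candidate needs at most $q$ recursive calls and one run of Algorithm H. Algorithm V makes $O(L)$ calls at level $0$. This gives the bounds on size and time.

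In $G_b$, each call of Algorithm F keeps only one candidate. A call at level $0$ thus keeps a bounded number of recursive calls and runs of Algorithm H, hence $O(L)$ lines. The total is $O(L^2)$. □

**Theorem 12.** *Fix $k$. Let $A\in\mathbb Z^{m\times k}$ have rank $k$, let $c\in\mathbb Z^k$ be a non-negative combination of its rows, and let all their entries have at most $L$ bits. From $A$ and $c$ alone one can construct, in polynomial time, formulas $G$ and $G^0$ such that for every $b\in\mathbb Z^m$:*

*(i) if $Y(b)\ne\emptyset$, then $G(b)=v(b)$ and $G^0(b)\ge0$;*

*(ii) if $Y(b)=\emptyset$, then $G^0(b)\le-1$;*

*(iii) if $Y(b)\ne\emptyset$, then $G_b$ derives $cy\le v(b)$ with $O(L^2)$ non-negative combinations and roundings.*

*Proof.* The claims about $G$ are Propositions 10 and 11. To obtain $G^0$, run Algorithm F once with $c=0$, $\Delta=1$, $r=0$ and $E=1$, using the zero line for $0\le S$. Its output has normal $0$, so $G^0(b)\ge0$ whenever $Y(b)\ne\emptyset$. If $Y(b)=\emptyset$, then $(b,0)$ is admissible and $S$ is identically zero. By Proposition 9, $G^0$ derives $1\le0$, which means $G^0(b)\le-1$. □

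For real $b$ one uses $Y(b)=Y(\lfloor b\rfloor)$.

**Remark 13.** The bound in (iii) cannot be lowered below order $L$. Take $k=m=1$, $A=(a)$ with $a\ge2$, and $c=1$. Since $R$ is 2-Lipschitz in each argument, a line with normal $d$ and at most $\rho$ nested roundings has Lipschitz constant at most $2^\rho d/a$. A line that derives $y\le0$ at $b=a-1$ has value $1$ at $b=a$, by Lemma 2. Hence $\rho\ge\log_2a$.

## 4. Multiple Knapsack Sets with $n>k$ Variables

In this section we return to lifting. Let

$$Y=\Big\{y\in\mathbb N_0^n:\sum_{j=1}^na_jy_j\le D\Big\},$$

where $D$ and the columns $a_j$ are non-zero vectors in $\mathbb N_0^m$, with $a_j\le D$. Let

$$\alpha_1y_1+\dots+\alpha_ky_k\le\alpha\tag{9}$$

have integer coefficients. Assume that it is valid for the restriction $y_{k+1}=\dots=y_n=0$ and tight at some point of it. Any facet of the restriction, suitably scaled, will do. Here $L$ bounds the bit length of the entries of $a_1,\dots,a_k$ and of $\alpha_1,\dots,\alpha_k$.

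On the box $Z=\{z\in\mathbb Z^m:0\le z\le D\}$, the lifting function is

$$\phi^M(z)=\alpha-\max\Big\{\sum_{j\le k}\alpha_jy_j:\sum_{j\le k}a_jy_j\le D-z,\ y\in\mathbb N_0^k\Big\}.$$

A *superadditive lifting function* is a function on $Z$ that is superadditive there and is at most $\phi^M$. It is *non-dominated* if no other such function is at least as large at every point.

Apply Theorem 12 to the $m$ knapsack rows and the $k$ sign constraints, with $c=(\alpha_1,\dots,\alpha_k)$. The hypotheses hold because these rows define a polytope. We keep the right-hand sides of the sign constraints at zero and omit them from the notation. Put $\psi=G_D$. With $\prec$ denoting the lexicographic order, define

$$\Psi(z)=\begin{cases}\psi(z),&2z\prec D,\\ \alpha/2,&2z=D,\\ \alpha-\psi(D-z),&2z\succ D.\end{cases}$$

This reflection is a known way of making a superadditive function maximal [8]. The new element is the short formula to which it is applied.

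**Corollary 14.** *For fixed $k$ and any $m$, the functions $G$ and $\Psi$ are constructed in polynomial time, and:*

*(i) $\phi^M(z)=\alpha-G(D-z)$ for all $z\in Z$;*

*(ii) $\Psi$ is a non-dominated superadditive lifting function, and*
$$\sum_{j\le k}\alpha_jy_j+\sum_{j>k}\Psi(a_j)y_j\le\alpha$$
*is valid for $Y$;*

*(iii) the same properties hold if, in the definition of $\Psi$, the vectors $2z$ and $D$ are compared only on the rows that occur in $\psi$ and on one row with $D_i>0$. This version is evaluated with $O(L^2)$ arithmetic operations, comparisons and roundings.*

*Proof.* Part (i) is Theorem 12(i).

The function $\psi$ is superadditive and non-negative on $Z$, with $\psi\ge G$ and $\psi(D)=\alpha$. Hence $\Psi\ge\psi$. By definition, $\Psi(z)+\Psi(D-z)=\alpha$. So superadditivity of $\Psi$ amounts to

$$\Psi(z^1)+\Psi(z^2)+\Psi(z^3)\le\alpha\quad\text{whenever }z^1+z^2+z^3=D,\ z^i\in Z.$$

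Up to the order of the terms, there are four cases.

- If $2z^1\succ D$, the sum is $\alpha-\psi(z^2+z^3)+\psi(z^2)+\psi(z^3)\le\alpha$.
- If all $2z^i\prec D$, the sum is at most $\psi(D)=\alpha$.
- If exactly one $z^i$ equals $D/2$, the other two contribute at most $\psi(D/2)\le\alpha/2$.
- If two of them equal $D/2$, the third is $0$ and the sum is $\alpha$.

Next, $\Psi(z)=\alpha-\Psi(D-z)\le\alpha-G(D-z)=\phi^M(z)$. Being non-negative and superadditive, $\Psi$ is non-decreasing, so $\sum_j\Psi(a_j)y_j\le\Psi(D)=\alpha$ is valid for $Y$. For $j\le k$ we have $\Psi(a_j)\ge G(a_j)\ge\alpha_j$, which gives the stated inequality.

If $\Psi'\ge\Psi$ is a superadditive lifting function, then $\Psi'(z)+\Psi'(D-z)\le\phi^M(D)=\alpha$. This forces $\Psi'=\Psi$ and proves (ii).

For (iii), both $\psi$ and the modified $\Psi$ depend only on the selected coordinates. The same argument applies with all comparisons made on those coordinates. There are $O(L^2)$ of them, because $\psi$ has $O(L^2)$ lines. □

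For $k=2$ this covers all the facets of [1], including those of Type II, which are not valid for any single knapsack constraint. One may also lift a fixed number of further variables exactly and then count them among the first $k$.

## 5. Rounding One Row at a Time

The function $R$ rounds the difference of two rows. In this section we show that it cannot be replaced by any collection of superadditive functions of one aggregated row.

**Definition 15.** A *one-row formula* is a function on $\mathbb R_+^m$ obtained from the coordinates by non-negative combinations, minima and compositions $\theta\circ g$. Here $\theta:\mathbb R_+\to\mathbb R_+$ is any superadditive function, and it may change from one step to the next. The *depth* is the largest number of nested compositions.

Every one-row formula is non-decreasing and superadditive, and vanishes at $0$. The class contains the Gomory functions described in the introduction, and mixed integer rounding applied to non-negative combinations of rows. Each composition produces an aggregation cut in the sense of [6]. The following argument adapts the planar example of [7] to such cuts.

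We use the data of Example 3: $a_1=(1,1)$, $a_2=(1,2N-1)$ and $D=(N,2N-1)$. Put

$$x^j=\Big(\frac{N+j}2,\frac12\Big).$$

**Lemma 16.** *If $g$ is a one-row formula of depth at most $\ell$, then*

$$g(a_1)y_1+g(a_2)y_2\le g(D)\tag{10}$$

*holds at $x^j$ for every integer $j$ with $0\le j\le N-1-\ell$.*

*Proof.* We use induction on the formula. The points $x^0,\dots,x^{N-1}$ satisfy both knapsack constraints, which settles the coordinate functions. Non-negative combinations preserve the claim. For a minimum, use the argument that is smaller at $D$, together with $x^j\ge0$.

Now suppose that (10) holds at $x^j$, with $j\ge1$. We show that the inequality of $\theta\circ g$ holds at $x^{j-1}$. By superadditivity and monotonicity of $\theta$, that inequality holds at every point of $\mathbb N_0^2$ that satisfies (10). It therefore suffices to find integers $i,i'\ge0$ with $i+i'=j-1$ such that $(N+i,0)$ and $(i',1)$ satisfy (10). Their midpoint is $x^{j-1}$.

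The feasible points $(N,0)$ and $(0,1)$ satisfy (10). If $g(a_1)=0$, any choice of $i,i'$ works. Otherwise let $\sigma,\sigma'\ge0$ be the slacks of these two points in (10), divided by $g(a_1)$. Since $x^j$ satisfies (10), we have $\sigma+\sigma'\ge j$. Hence $\lfloor\sigma\rfloor+\lfloor\sigma'\rfloor\ge j-1$, and we can choose $i\le\lfloor\sigma\rfloor$ and $i'\le\lfloor\sigma'\rfloor$. □

**Theorem 17.** *Consider the knapsack set of Example 3 and its facet $y_1+Ny_2\le N$. Suppose that a one-row formula agrees on $Z$ with the value function for $c=(1,N)$, or with a non-dominated superadditive lifting function of this facet. Then its depth is at least $N-1$, which is exponential in the bit length of the data.*

*Proof.* We first check that in both cases the formula $g$ satisfies

$$g(a_1)\ge1,\qquad g(a_2)\ge N,\qquad g(D)\le N.$$

This is clear for the value function. For a lifting function we have $g(D)\le\phi^M(D)=N$. Moreover,

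$$g'(z)=\max\{g(z-a_1y_1-a_2y_2)+y_1+Ny_2:\ y\in\mathbb N_0^2,\ a_1y_1+a_2y_2\le z\}$$

is superadditive on $Z$ and satisfies $g'\ge g$. It is at most $\phi^M$, because

$$\phi^M(z-a_1y_1-a_2y_2)+y_1+Ny_2\le\phi^M(z).$$

Non-domination gives $g=g'$, and hence $g(a_1)\ge1$ and $g(a_2)\ge N$.

The left side of (10) at $x^1$ is therefore at least $N+1/2$, so $x^1$ violates (10). By Lemma 16, the depth is greater than $N-2$. □

## 6. Conclusions

For a fixed number of variables, the value function (1) on feasible integer right-hand sides has a superadditive formula of polynomial size. This gives a closed form for the lifting function of a multiple knapsack inequality with all its constraints, and a short non-dominated superadditive lifting function. It also identifies a precise obstacle to extending the single-row methods. Superadditive functions of one aggregated row can need exponential depth with two variables and two constraints, while one rounding function of two rows suffices in every fixed dimension.

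The dimension has to be restricted, since proofs by split cuts can have exponential length in general [11]. Our constants grow very quickly with $k$, and we make no claim about practical performance. It remains open whether $O(L)$ roundings suffice in Theorem 12(iii), as Remark 13 would allow, and whether the exponent $O(k^2)$ in the size of the full formula can be reduced to $O(k)$.
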